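\documentclass[final,leqno]{siamltex}
\usepackage{amsfonts,amssymb,amsmath,mathdots}

\newtheorem{example}{Example}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\cB}{{\cal B}}
\newcommand{\cC}{{\cal C}}
\newcommand{\cG}{{\cal G}}
\newcommand{\orb}{{\cal O}}
\newcommand{\la}{\lambda}
\newcommand{\POL}{{\rm POL}}
\newcommand{\GL}{{\rm GL}}
\newcommand{\codim}{\operatorname{codim}}
\newcommand{\sW}{\mathsf{W}}
\newcommand{\sE}{\mathsf{E}}
\newcommand{\sN}{\mathsf{N}}
\newcommand{\sS}{\mathsf{S}}

\title{The degrees of orbit and bundle closures of complex matrix pencils and matrix polynomials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The complex matrix polynomials of a given size, grade and eigenstructure form an orbit, and they form a bundle when the eigenvalues are allowed to move. The codimensions of these sets are known. We determine the degrees of their closures, which measure their volumes. Our main result is a counting rule for all orbits. It uses tilings of a cylinder that has one cell for each scalar coefficient, by crosses and elbows. The codimension of an orbit is the least number of crosses needed to draw its eigenstructure, and the degree is the number of tilings that attain this minimum. For arbitrary bundles we obtain an explicit formula, which involves cancellation. As a consequence of the rule, one $r\times r$ determinant gives the degrees of all generic eigenstructures of rank $r<\min\{m,n\}$ in size $m\times n$. We also prove that, for $n\geq2$, a singular $n\times n$ matrix polynomial of grade $d$ and unit norm, drawn from the surface measure, has a right minimal index distributed as the carry in the sum of $nd+1$ independent uniform digits in base $n$.
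\end{abstract}

\section{Introduction}

Fix positive integers $m,n,d$, and let $\POL_d^{m\times n}$ be the vector space of matrix polynomials
\begin{equation}\label{poly}
P(\la)=A_0+\la A_1+\cdots+\la^dA_d,\qquad A_0,\hdots,A_d\in\CC^{m\times n}.
\end{equation}
The number $d$ is the {\em grade}, and the case $d=1$ is that of {\em pencils}. The {\em eigenstructure} of $P$ consists of its minimal indices and the partial multiplicities of its finite and infinite eigenvalues. Fixing it defines the {\em orbit} $\orb(P)$. Letting the eigenvalues vary, while they stay distinct, defines the {\em bundle} $\cB(P)$.

One reason to study these sets is to learn which degenerate eigenstructures a computation is likely to come close to. Two numbers govern this. Let $Z\subset\CC^\kappa$ be an algebraic cone of pure codimension $c<\kappa$, and let $Q$ be uniformly distributed on the unit sphere. Then
\begin{equation}\label{tube}
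{\rm Prob}\{{\rm dist}(Q,Z)\leq\delta\}=\binom{\kappa-1}{c}\,(\deg Z)\,\delta^{2c}\,(1+o(1))\qquad(\delta\to0);
\end{equation}
see \cite{Dem88}. The degree enters because the volume of the set of unit vectors in $Z$ is $\deg Z$ times the corresponding volume for a linear subspace of the same dimension \cite[Ch.~5]{Mum}. The closures $\overline\orb(P)$ and $\overline\cB(P)$ are such cones. The following is known about them.
\begin{itemize}
\item Demmel and Edelman \cite{DE95} computed the codimension of every orbit of pencils. Inclusions between closures are described in \cite{Pok86,Hoy90,EEK99,DD23} for pencils and in \cite{DJKV20} for higher grade.
\item De Ter\'an, Dopico, Koval and Pagacz \cite{DDKP} proved that the boundary of a bundle consists of bundles of smaller dimension. To do so, they wrote the codimension in terms of Weyr characteristics and deduced that coalescing eigenvalues preserves the dimension of an orbit. That observation is our starting point.
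\item For $1\leq r<\min\{m,n\}$, the polynomials of rank at most $r$ have $rd+1$ generic eigenstructures \cite{Wat84,DD08,DmDo17}. When $m=n$ all of them have the same codimension, so dimension counts cannot say which is most likely.
\end{itemize}

These results give the exponent in \eqref{tube}. As far as we know, the constant has been available only for special families. Determinantal varieties are classical, and their degrees count non-intersecting lattice paths \cite{HT92}. Pencils with only left minimal indices correspond to splitting loci of vector bundles on the projective line, whose classes were computed recursively by Larson \cite{Lar21}. Related computations concern compression spaces \cite{CI15} and skew-symmetric pencils of small size \cite{Kri26}.

The main contributions of this paper are as follows. All of them concern unstructured polynomials over $\CC$.
\begin{itemize}
\item For every $P\in\POL_d^{m\times n}$, the degree of $\overline\orb(P)$ is the number of tilings of a cylinder that represent the eigenstructure of $P$ with the fewest crosses (Theorem \ref{main_th}).
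\item We give a finite formula for the degree of every orbit closure and every bundle closure. It shows that coalescence also preserves the degree of an orbit closure (Proposition \ref{stair_prop} and Corollary \ref{coal_cor}).
\item The degrees of the $rd+1$ generic eigenstructures of rank $r<\min\{m,n\}$ are the coefficients of one determinant (Theorem \ref{det_th}). For square singular polynomials this yields the exact law of the minimal indices under the surface measure (Theorem \ref{carry_th}). The indices concentrate around $d(n-1)/2$, with Gaussian fluctuations of order $\sqrt{nd}$.
\end{itemize}

Our tilings are a periodic form of the pipe dreams of Schubert calculus \cite{FK96,KM05}. The closest earlier result is the pipe formula of Kinser, Knutson and Rajchgot \cite{KKR19} for quivers of type $A$, which have finitely many orbits. Our cylinder is their region with its ends glued together. Periodic pipe dreams were used for positroid varieties in \cite{Sni10}. The proof borrows the Yang--Baxter relations of Fomin and Kirillov \cite{FK96}, the form of Billey's restriction formula \cite{Bil99}, and the method of Feh\'er and Rim\'anyi \cite{FR02} for recognizing a class from its restrictions. Reading extensions as crossings of arcs in an annulus is also a known idea \cite{BT20}. The difficulty specific to pencils is that orbits come in continuous families. We overcome it by coalescing all eigenvalues at $0$ and then using the symmetry $\la\mapsto t\la$.

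Section \ref{notation_sec} collects the notation and the results that we quote. Section \ref{stair_sec} contains the formula for orbits and bundles. In Section \ref{main_sec} we prove the counting rule, first for pencils and then for any grade, and apply it to polynomials of bounded rank. Section \ref{conclusions_sec} lists some open questions.

\section{Basic notions and notation}\label{notation_sec}

We write $\varepsilon$ for right minimal indices, $\eta$ for left minimal indices, and $a(P)$, $b(P)$ for how many of each kind $P$ has. For $\mu\in\overline\CC=\CC\cup\{\infty\}$, the {\em Weyr characteristic} $W(\mu,P)$ is the partition conjugate to the list of partial multiplicities at $\mu$. Let
$$
w(P)=(w_1\geq w_2\geq\cdots)
$$
be the union, with repetitions, of the Weyr characteristics of all eigenvalues. Its conjugate lists the degrees of the nonconstant homogeneous invariant polynomials of $P$. {\em Coalescing} eigenvalues means replacing them by one eigenvalue whose Weyr characteristic is the union of theirs \cite{DD23}. It does not change $w(P)$.

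For a pencil $L$, the codimension count of \cite{DE95}, with its last term written as in \cite{DDKP}, is
\begin{equation}\label{codim}
\begin{split}
\codim\orb(L)={}&\sum_{\varepsilon>\varepsilon'}(\varepsilon-\varepsilon'-1)+\sum_{\eta>\eta'}(\eta-\eta'-1)+\sum_{\varepsilon,\eta}(\varepsilon+\eta+2)\\
&+(a(L)+b(L))\sum_iw_i+\sum_iw_i^2 .
\end{split}
\end{equation}
For $j\geq1$ set
$$
\alpha_j(L)=\sum_\varepsilon(j-\varepsilon)_+,\quad
\beta_j(L)=\sum_\eta(j-\eta)_+,\quad
\gamma_j(\mu,L)=j\,a(L)+\sum_{i\leq j}W_i(\mu,L).
$$
The first two numbers are the dimensions of the spaces of right and left null vectors of degree less than $j$. The third is the nullity of $L$ acting on power series at $\mu$ truncated after $j$ terms. All three are therefore upper semicontinuous in $L$. Written with partial sums, the majorizations of Pokrzywa and de Hoyos take the following form.

\begin{theorem}{\rm(\cite{Pok86,Hoy90}).}\label{closure_th}
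Let $L,M$ be pencils of the same size. Then $M\in\overline\orb(L)$ if and only if $\alpha_j(M)\geq\alpha_j(L)$, $\beta_j(M)\geq\beta_j(L)$ and $\gamma_j(\mu,M)\geq\gamma_j(\mu,L)$ for all $j$ and $\mu$.
\end{theorem}

A {\em subpencil} of $A+\la B$ is a pair of subspaces $(U,V)$ with $AU+BU\subseteq V$. Group equal singular blocks of the Kronecker form together. List the groups of right singular blocks by increasing $\varepsilon$, then the regular part, and then the groups of left singular blocks by decreasing $\eta$. The partial sums form the {\em Harder--Narasimhan filtration}. We use two standard facts about it \cite{Kir84,Rei03a}.
\begin{itemize}
\item[(H1)] Each term of the filtration is the only subpencil of its size.
\item[(H2)] The pencils with prescribed minimal indices form a smooth variety. The filtration makes it a homogeneous fiber bundle over a product of two flag varieties. The fiber consists of the block upper triangular pencils whose singular diagonal blocks lie in the prescribed orbits and whose square diagonal block is regular.
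\end{itemize}

We compute degrees through equivariant cohomology with rational coefficients \cite{AF23}. The group $\cG=\GL_m\times\GL_n\times\CC^*$ acts on $\POL_1^{m\times n}$ by
$$
(g,h,t)\cdot(A+\la B)=g(A+t\la B)h^{-1}.
$$
The ring $H^*_\cG(\POL_1^{m\times n})$ consists of the polynomials in $y_1,\hdots,y_m$, $x_1,\hdots,x_n$, $\hbar$ that are symmetric in the $y_i$ and in the $x_j$. The $(i,j)$ entries of $A$ and $B$ have weights $y_i-x_j$ and $y_i-x_j+\hbar$. A closed $\cG$-invariant subvariety $Z$ of codimension $c$ has a class $[Z]$, which is a homogeneous polynomial of degree $c$. If $Z$ is invariant under $\GL_m\times\GL_n$, it has a class $[Z]_0$ in the variables $x,y$. When both are defined, $[Z]_0$ is $[Z]$ at $\hbar=0$. We need the following facts.
\begin{itemize}
\item[(E1)] If a torus fixes $M$, then the restriction $[Z]|_M$ is zero for $M\notin Z$. It is the product of the weights of the normal space if $M$ is a smooth point of $Z$.
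\item[(E2)] For scalar multiplication with weight $u$, a cone of pure codimension $c$ has class $(\deg Z)u^c$.
\item[(E3)] Removing a closed invariant subset of codimension larger than $c$ does not change $H^{2c}_\cG$.
\item[(E4)] Let a smooth variety be partitioned into smooth invariant subvarieties $S_1,\hdots,S_k$, with every $S_1\cup\cdots\cup S_i$ open. Suppose that the Euler class of the normal bundle of each $S_i$ is not a zero divisor in $H^*_\cG(S_i)$. Then a class that vanishes on all the $S_i$ is zero \cite{AB83}.
\end{itemize}

To pass from pencils to \eqref{poly} we use the companion pencil
$$
\cC_P=\begin{bmatrix}\la A_d+A_{d-1}&A_{d-2}&\cdots&A_0\\-I_n&\la I_n\\&\ddots&\ddots\\&&-I_n&\la I_n\end{bmatrix}.
$$
It has the same partial multiplicities and left minimal indices as $P$. Its right minimal indices are those of $P$ increased by $d-1$ \cite{DDM14}. The transversality in the next lemma is known \cite{DJKV20}.

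\begin{lemma}\label{comp_lem}
Let $Z$ be a closed irreducible variety of pencils of size $(m+n(d-1))\times nd$, invariant under strict equivalence. The set $\{Q:\cC_Q\in Z\}$, if nonempty, is a cone of pure codimension $\codim Z$. Its degree is the value of $[Z]_0$ at
\begin{equation}\label{spec}
y_1=\cdots=y_m=1,\qquad y_i=0\ \ (i>m),\qquad x_j=0\ \ (\mbox{all }j).
\end{equation}
For $Z=\overline\orb(\cC_P)$ this cone is $\overline\orb(P)$, and for $Z=\overline\cB(\cC_P)$ it is $\overline\cB(P)$.
\end{lemma}
\begin{proof}
The map $(g,h,Q)\mapsto g\,\cC_Qh^{-1}$ is a submersion. Indeed, the last $n(d-1)$ rows of $\cC_Q$ form a pencil with an open orbit, by \eqref{codim}. Any perturbation of those rows can thus be absorbed by $g$ and $h$. Adding multiples of them to the first $m$ rows then turns what is left into a perturbation of $Q$.

Preimages under a submersion preserve codimension and reducedness, and they commute with closure. Hence the class of $\{Q:\cC_Q\in Z\}$ is the pullback of $[Z]_0$. Scaling $Q$ amounts to scaling the first $m$ rows of $\cC_Q$, so (E2) gives \eqref{spec}.
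\end{proof}

\section{Formula for the degree in terms of minimal indices and Weyr characteristics}\label{stair_sec}

We attach to a pencil $L$ a list of sizes $m_i\times n_i$, in this order:
\begin{itemize}
\item $k\varepsilon\times k(\varepsilon+1)$ for each right minimal index $\varepsilon$ that occurs $k>0$ times, by increasing $\varepsilon$;
\item $w_j\times w_j$ for each term of $w(L)$, in nonincreasing order;
\item $k(\eta+1)\times k\eta$ for each left minimal index $\eta$ that occurs $k>0$ times, by decreasing $\eta$.
\end{itemize}
Let $R$ be the set of positions of the square sizes. For $i\in R$, let $\mu(i)$ be the eigenvalue that contributes the term at position $i$. Take a variable $t_\mu$ for each eigenvalue. For sets of variables $X,Y$, write $\langle Y-X+t\rangle=\prod_{y\in Y,\,x\in X}(y-x+t)$. Define
\begin{equation}\label{Phi}
\Phi_L=\sum\ \prod_{i\in R}\langle Y_i-X_i+t_{\mu(i)}\rangle\prod_{i<k}\frac{\langle Y_k-X_i\rangle^2}{\langle X_k-X_i\rangle\langle Y_k-Y_i\rangle}.
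\end{equation}
The sum runs over all ordered partitions $(X_i)$ of the $x$ variables and $(Y_i)$ of the $y$ variables with $|X_i|=n_i$ and $|Y_i|=m_i$.

The next proof treats the staircase form \cite{VD79} as a resolution of singularities, as Reineke did for Dynkin quivers \cite{Rei03b}.

\begin{proposition}\label{stair_prop}
The class $[\overline\orb(L)]_0$ is the value of $\Phi_L$ at $t=0$. The class $[\overline\cB(L)]_0$ is the coefficient of $\prod_\mu t_\mu$ in $\Phi_L$, divided by the number $\sigma$ of permutations of the eigenvalues that preserve their Weyr characteristics.
\end{proposition}
\begin{proof}
Consider pairs of flags $U_\bullet$ in $\CC^n$ and $V_\bullet$ in $\CC^m$ whose successive quotients have dimensions $n_i$ and $m_i$. Let $\Sigma$ be the set of triples $(M,U_\bullet,V_\bullet)$ in which every $(U_i,V_i)$ is a subpencil of $M$, and
$$
M(\mu(i))\,U_i\subseteq V_{i-1}\qquad(i\in R).
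$$
Here $M(\infty)$ is the coefficient of $\la$. The set $\Sigma$ is a vector bundle over the variety of pairs of flags, and
$$
2mn-\dim\Sigma=\sum_{i<k}(2n_im_k-n_in_k-m_im_k)+\sum_jw_j^2 .
$$
The summand is bilinear in the two sizes. It equals $\varepsilon-\varepsilon'-1$ for two right blocks with $\varepsilon'<\varepsilon$, and $\eta-\eta'-1$ for two left blocks with $\eta>\eta'$. It equals $\varepsilon+\eta+2$ for a right and a left block, $w_j$ for a singular block and a square of size $w_j$, and $0$ for two squares. By \eqref{codim}, $\dim\Sigma=\dim\orb(L)$.

Exactly one pair of flags lies over $L$. To see this, use (H1) to reduce to a regular pencil. After a M\"obius transformation and a strict equivalence, this pencil is $\la I-T$. The conditions then say that $V_i=U_i$ and $(T-\mu(i))U_i\subseteq U_{i-1}$. They force
$$
U_i\subseteq\ker\prod_{k\leq i}(T-\mu(k)).
$$
By the definition of the Weyr characteristic, both sides have dimension $w_1+\cdots+w_i$. So they are equal, and these kernels do satisfy the conditions.

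The projection of $\Sigma$ to the space of pencils is therefore proper and birational onto $\overline\orb(L)$. We push its class forward by the localization formula \cite{AF23}. The fixed pairs of flags correspond to the partitions in \eqref{Phi}. The denominator is the product of their tangent weights. The numerator at $t=0$ is the product of the weights of the linear equations imposed on $M$. This proves the first claim.

For the second, let each of the $s$ eigenvalues range over $\overline\CC$. The resulting vector bundle has dimension $\dim\orb(L)+s=\dim\cB(L)$ and maps onto $\overline\cB(L)$. On a dense open subset of it the $s$ values are distinct and $M$ lies in the corresponding orbit, so the map has degree $\sigma$. The equations for $i\in R$ are now twisted by the line bundle of degree one on the factor $\overline\CC$ of $\mu(i)$, with Chern class $t_{\mu(i)}$. Integration over $\overline\CC^{\,s}$ extracts the stated coefficient.
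\end{proof}

Applying this to $L=\cC_P$ and evaluating the resulting polynomials at \eqref{spec} gives $\deg\overline\orb(P)$ and $\deg\overline\cB(P)$ for every $P$. At $t=0$ the function $\mu(\cdot)$ disappears from \eqref{Phi}, which has the following consequence.

\begin{corollary}\label{coal_cor}
The class $[\overline\orb(L)]_0$ depends only on the minimal indices of $L$ and on $w(L)$. In particular, coalescing eigenvalues does not change the degree of an orbit closure in $\POL_d^{m\times n}$.
\end{corollary}

\begin{corollary}\label{regular_cor}
If $P\in\POL_d^{n\times n}$ is regular, then
$$
\deg\overline\orb(P)=\prod_j\ \prod_{i=0}^{w_j-1}\binom{n+i}{w_j}\Big/\binom{w_j+i}{w_j}.
$$
\end{corollary}
\begin{proof}
We may replace $\cC_P$ by $L=\bigoplus_j(\la-\mu_j)I_{w_j}$, with distinct $\mu_j\in\CC$. By Theorem \ref{closure_th}, $\overline\orb(L)$ is the intersection of the varieties $Z_j=\{M:\dim\ker M(\mu_j)\geq w_j\}$. They meet transversally at $L$, since their tangent equations involve different diagonal blocks. Hence $[\overline\orb(L)]_0=\prod_j[Z_j]_0$. By Lemma \ref{comp_lem}, the $j$th factor specializes to the degree of the variety of $n\times n$ matrices of nullity at least $w_j$. That degree is the inner product in the statement \cite[Ex.~14.4.14]{Ful98}.
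\end{proof}

\section{Main results}\label{main_sec}

The individual terms of \eqref{Phi} have poles at \eqref{spec}, so the formula says little about the size of the answer. For orbits we now replace it by a count.

Take an infinite square grid, with rows numbered upward and columns numbered to the right. Divide it into blocks of $m$ rows and $n$ columns. The {\em band} is the union of the blocks in block row $k$ and block column $l$ with $0\leq l-k\leq d$. We think of such a block as a copy of $A_{l-k}$:
$$
\begin{array}{cccccc}
&&\iddots&\iddots&&\iddots\\
&A_0&A_1&\cdots&A_d&\\
A_0&A_1&\cdots&A_d&&
\end{array}
$$
The {\em shift} $(k,l)\mapsto(k+1,l+1)$ preserves the band. The quotient is a cylinder with $(d+1)mn$ cells. Cells, curves and crossings are counted modulo the shift, unless we specify where their ends lie.

A {\em tiling} places one of two tiles in each cell, invariantly under the shift. A {\em cross} joins the west side to the east side and the south side to the north side. An {\em elbow} joins west to north and south to east. The resulting curves, called {\em pipes}, run north and east.

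Let $\sW_k$ and $\sE_k$ be the sets of left and right ends of the rows in block row $k$. Let $\sS_l$ and $\sN_l$ be the sets of lower and upper ends of the columns in block column $l$. We call these sets {\em groups}. A pipe without ends is {\em closed}. Every other pipe has a {\em kind} and a nonnegative {\em span}:
$$
\begin{array}{l|c|c|c|c}
\mbox{ends}&\sS_l\to\sN_{l+s}&\sW_k\to\sE_{k+s}&\sW_k\to\sN_{k+s}&\sS_{k+d}\to\sE_{k+s}\\\hline
\mbox{kind}&\mbox{right}&\mbox{left}&\mbox{zero}&\mbox{infinite}\\
\mbox{span}&s&s&s&s
\end{array}
$$
A zero or infinite pipe of span $0$ is a {\em cap}.

\begin{definition}\label{rep_def}
A tiling {\em represents} $P\in\POL_d^{m\times n}$ if it has no closed pipes and
\begin{itemize}
\item the spans of its right pipes are the right minimal indices of $P$,
\item the spans of its left pipes are the left minimal indices of $P$,
\item the positive spans of its zero pipes form the partition conjugate to $w(P)$, and
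\item all its infinite pipes are caps.
\end{itemize}
\end{definition}

\begin{theorem}\label{main_th}
Let $P\in\POL_d^{m\times n}$. The least number of crosses in a tiling that represents $P$ is $\codim\orb(P)$. The number of tilings that represent $P$ with that many crosses is $\deg\overline\orb(P)$.
\end{theorem}

\subsection{Orbit closures of matrix pencils}\label{pencils_sec}

In this part $d=1$. We prove a weighted version of Theorem \ref{main_th}. Give the cell in row $i$ and column $j$ of $A_k$ the weight $y_i-x_j+k\hbar$.

\begin{theorem}\label{pencil_th}
Let $L$ be an $m\times n$ pencil with no eigenvalue in $\overline\CC\setminus\{0\}$, and let $c=\codim\orb(L)$. Then $[\overline\orb(L)]$ is the sum, over the tilings with $c$ crosses that represent $L$, of the product of the weights of the crosses.
\end{theorem}

We will show that both sides have the same restrictions at enough points. To compute the restrictions of the sum, we need to deform the grid.

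{\em Diagrams.} On the upper edge of the strip $\mathbb R\times[0,\pi]$, mark groups $\sW_k$ of $m$ points and $\sN_k$ of $n$ points. On the lower edge, mark groups $\sS_k$ of $n$ points and $\sE_k$ of $m$ points. Do this periodically, with the abscissas in the order
$$
\cdots<{\sf X}_k<\sW_k<\sN_k<{\sf Y}_k<\sS_{k+1}<\sE_k<{\sf X}_{k+1}<\cdots,
$$
where ${\sf X}_k$ and ${\sf Y}_k$ are auxiliary vertical lines. A {\em strand} is the graph of a function that runs through the interior of the strip, from a point of some $\sW_k$ or $\sS_k$ to a point further right in some $\sN_l$ or $\sE_l$. Its kind and span are given by the table above. A {\em diagram} is a shift-invariant family of strands that uses each marked point once and has only transversal double crossings. Its {\em matching} is the induced pairing of the marked points.

Two strands are {\em interleaved} if their ends alternate along the boundary of the strip. Interleaved strands must cross. Suppose that the kinds and spans are prescribed. For strands whose ends lie in four different groups, being interleaved depends only on those groups. Moreover, there is exactly one matching in which strands that share a group are never interleaved. It is obtained by sorting the strands at each group according to the position of their other ends, and nesting those that join the same two groups. We call this matching {\em standard}. Any other matching with the same kinds and spans has more interleaved pairs.

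{\em String pencils.} A strand defines a pencil $A+\la B$ as follows. There is one column for each line ${\sf X}_k$ that it meets, and one row for each line ${\sf Y}_k$ that it meets. The matrix $A$ has a $1$ in each position $({\sf Y}_k,{\sf X}_k)$, the matrix $B$ has a $1$ in each position $({\sf Y}_k,{\sf X}_{k+1})$, and all other entries are zero. A right or left strand of span $s$ gives the singular Kronecker block with minimal index $s$. A zero or infinite strand gives the Jordan block of size $s$ at $0$ or $\infty$. Caps give empty blocks.

A {\em string pencil} $M$ is an $m\times n$ direct sum of such blocks. Complete its strands with caps, so that all marked points are used, and let $\tau_M$ be the standard matching. The exponential function maps the strip onto the upper half-plane. Join the pairs of $\tau_M$ by the preimages of semicircles, which we call {\em geodesics}. These are graphs of functions, and two of them cross once if they are interleaved and never otherwise. After a small perturbation that removes multiple points, we obtain a diagram $D_M$.

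A {\em labeling} of a diagram gives each strand $I$ a linear form $u(I)$, in such a way that the shift subtracts $\hbar$. At a crossing, one strand passes from above the other to below it. We call it {\em descending} and the other {\em ascending}. The {\em weight} of the crossing is
$$
u(\mbox{descending})-u(\mbox{ascending}).
$$

Let $T_M$ be the group of diagonal elements of $\cG$ that fix $M$. It has one parameter for each block and one for $\hbar$, and it is a maximal torus of the stabilizer of $M$. Restricting a class to $M$ means setting the weights of the nonzero entries of $M$ equal to zero. Consider a strand that meets ${\sf Y}_k$ in row $i$ or meets ${\sf X}_k$ in column $j$, and label it $y_i-k\hbar$ or $x_j-k\hbar$, respectively. On $T_M$ this label does not depend on the line chosen, so it defines a labeling of $D_M$. The labels of the caps will not matter, since caps cross nothing in $D_M$.

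\begin{lemma}\label{normal_lem}
The weights of $T_M$ on the normal space to $\orb(M)$ at $M$ are the weights of the crossings of $D_M$. They are all nonzero. In particular, $\tau_M$ has $\codim\orb(M)$ interleaved pairs.
\end{lemma}
\begin{proof}
The normal space is the cokernel of $(g,h)\mapsto gM-Mh$. This map is a direct sum over ordered pairs $(I,J)$ of strands other than caps, modulo the shift. The source of the $(I,J)$ summand has one coordinate for each auxiliary line met by both strands. Its target has one coordinate for each pair of consecutive lines such that $I$ meets the $\sf X$ line and $J$ meets the $\sf Y$ line. The whole summand has weight $u(J)-u(I)$.

Suppose that $I$ and $J$ meet $v\geq1$ common lines. Up to signs, the summand is the incidence map of a path with $v$ vertices and $v-1$ edges, with possibly one more edge hanging at each end. Its cokernel has dimension one if both extra edges are present, and is zero otherwise.

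The left extra edge is present exactly when the strands start in different groups and the later start is either that of $I$ on the lower edge or that of $J$ on the upper edge. This says that they start in different groups and that $J$ is above $I$ where their common range begins. In the same way, the right extra edge is present exactly when they end in different groups and $J$ is below $I$ where their common range ends. As $\tau_M$ is standard, both edges are present exactly when the strands cross in $D_M$ with $J$ descending.

If $v=0$, the source is zero. The target is nonzero, and of dimension one, in two cases: $I$ ends in $\sN_k$ and $J$ starts in $\sW_k$, or $J$ ends in $\sE_k$ and $I$ starts in $\sS_{k+1}$. These are again the cases in which the strands cross with $J$ descending. Finally, distinct strands have distinct labels on $T_M$.
\end{proof}

From now on, $L$ and $c$ are as in Theorem \ref{pencil_th}, and we take $L$ to be a string pencil. Lemma \ref{normal_lem} and the properties of the standard matching give:
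\begin{itemize}
\item[($*$)] A diagram with the kinds and spans of $L$ has at least $c$ crossings. If it has exactly $c$, then its matching is $\tau_L$ and only interleaved strands cross.
\end{itemize}
A {\em resolution} of a diagram keeps some of the crossings, invariantly under the shift, and replaces each of the others by an upper and a lower arc that do not meet. It is {\em admissible} if it has no closed curves, has matching $\tau_L$, and keeps $c$ crossings. For a labeled diagram $D$, set
$$
F_L(D)=\sum_{\mbox{\scriptsize admissible resolutions}}\ \prod_{\mbox{\scriptsize kept crossings}}(\mbox{weight in }D).
$$

\begin{lemma}\label{YB_lem}
Suppose that the strands of two labeled diagrams $D,D'$ correspond to each other, with the same labels and with ends in the same groups. Then $F_L(D)=F_L(D')$.
\end{lemma}
\begin{proof}
Assume first that corresponding strands have the same ends. Interpolate linearly between the functions that define them, and perturb the homotopy to make it generic. The diagram then changes finitely many times modulo the shift. At each change, two consecutive crossings of the same two strands appear or disappear, or a strand passes over the crossing of two others.

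In a small window, number the strands by height. Record the two ways of treating a crossing of weight $u$ between levels $i$ and $i+1$ as $1+u\partial_i$, where $\partial_i$ means that it is kept. A resolution that contains $\partial_i^2$ is not admissible, because deleting both crossings would contradict $(*)$. Replacing $\partial_1\partial_2\partial_1$ by $\partial_2\partial_1\partial_2$ changes neither the matching nor the number of crossings. We may therefore compute with the relations $\partial_i^2=0$ and $\partial_1\partial_2\partial_1=\partial_2\partial_1\partial_2$. Expanding gives the identities of \cite{FK96},
\begin{gather*}
(1+u\partial_i)(1-u\partial_i)=1,\\
(1+u\partial_1)(1+(u+v)\partial_2)(1+v\partial_1)=(1+v\partial_2)(1+(u+v)\partial_1)(1+u\partial_2).
\end{gather*}
Since weights are differences of labels, these say that neither kind of change affects $F_L$.

It remains to exchange two adjacent ends within a group. Do so by inserting a crossing next to the boundary. If a resolution keeps this crossing, then two of its strands share a group and cross, so it is not admissible by $(*)$. The other resolutions are those of the original diagram.
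\end{proof}

Consider the diagram of the zero pencil. Its left strands are pairwise disjoint, and so are its right strands. A left strand from $\sW_k$ crosses, descending, the right strands that end in $\sN_k$ or $\sN_{k+1}$. So this diagram is the grid of rows and columns of the band. Its resolutions are the tilings, and the weights of its crossings are those of the cells. By $(*)$, the value of $F_L$ on it is the sum in Theorem \ref{pencil_th}. We call this polynomial $F$.

\begin{lemma}\label{restr_lem}
The polynomial $F$ is symmetric in the $x_j$ and in the $y_i$, and $F|_M=F_L(D_M)$ for every string pencil $M$. Moreover, $F|_L=[\overline\orb(L)]|_L$, and $F|_M=0$ if $M\notin\overline\orb(L)$.
\end{lemma}
\begin{proof}
Symmetry follows from Lemma \ref{YB_lem}. On $T_M$, the cells that hold nonzero entries of $M$ have weight zero, so we may put elbows in them from the start. The two strands through such a cell have equal labels. What remains is therefore a labeled diagram. Each coefficient of $M$ has at most one nonzero entry in each row and column, so the strands of this diagram follow the blocks of $M$, apart from caps. Lemma \ref{YB_lem} gives $F|_M=F_L(D_M)$.

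The only admissible resolution of $D_L$ keeps all its $c$ crossings. Hence $F|_L=[\overline\orb(L)]|_L$, by Lemma \ref{normal_lem} and (E1).

Now suppose that $F_L(D_M)\neq0$. Let $\Gamma$ be a geodesic whose ends lie between groups, and fix a direction of passage across it. We take the perturbation in $D_M$ small enough that every strand meets $\Gamma$ at most once, away from the crossings. This does not affect $F_L(D_M)$. The number of points where $D_M$ passes $\Gamma$ in the chosen direction is then the number of pairs of $\tau_M$ that lead from the first side to the second. An admissible resolution passes $\Gamma$ at the same points, and each of its strands from the first side to the second uses at least one of them. So this number of pairs is at least as large for $\tau_M$ as for $\tau_L$. We make three choices.
\begin{itemize}
\item Let $\Gamma$ run from just before $\sS_1$ to just after $\sN_j$. The strands that pass from its right to its left are those from $\sS_1\cup\cdots\cup\sS_j$ to $\sN_1\cup\cdots\cup\sN_j$. There are $\alpha_j$ of them.
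\item Let $\Gamma$ run from just before $\sW_1$ to just after $\sE_j$. The same count gives $\beta_j$.
\item Let $\Gamma$ run from just before $\sW_1$ to just after $\sN_j$, and count the strands that enter the region it cuts off. Each right minimal index contributes $j$, and each partial multiplicity $s$ at $0$ contributes $\min\{s,j\}$. The total is $\gamma_j(0,\cdot)$.
\end{itemize}
Thus $\alpha_j$, $\beta_j$ and $\gamma_j(0,\cdot)$ are at least as large at $M$ as at $L$. Letting $j\to\infty$ gives $a(M)\geq a(L)$. For $\mu\neq0$ we then have $\gamma_j(\mu,M)\geq j\,a(L)=\gamma_j(\mu,L)$. By Theorem \ref{closure_th}, $M\in\overline\orb(L)$.
\end{proof}

The last lemma shows that these restrictions determine the class. The hypothesis on the eigenvalues of $L$ is essential in its proof.

\begin{lemma}\label{unique_lem}
Let $G\in H^{2c}_\cG(\POL_1^{m\times n})$. If $G$ restricts to zero at $L$ and at every string pencil outside $\overline\orb(L)$, then $G=0$.
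\end{lemma}
\begin{proof}
Partition the pencils into {\em pieces} according to their minimal indices and their partial multiplicities at $0$. Nothing is recorded about the other eigenvalues. There are finitely many pieces, and they are $\cG$-invariant. They are the joint level sets of the upper semicontinuous functions $\alpha_j,\beta_j,\gamma_j(0,\cdot)$, so they can be listed with every initial union open. The orbit $\orb(L)$ is a piece, and $\overline\orb(L)$ is a union of pieces by Theorem \ref{closure_th}. Hence the complement $\Omega$ of $\overline\orb(L)\setminus\orb(L)$ is an open union of pieces. By (E3), it suffices to prove that $G$ vanishes on $\Omega$.

Each piece $S$ contains a string pencil $M$ whose Jordan blocks at $\infty$ all have size one. We claim that $S$ is smooth and that restriction from $H^*_\cG(S)$ to $H^*_{T_M}(\{M\})$ is injective.

By (H2), $S$ is a homogeneous bundle whose fiber consists of block triangular pencils. Contracting the off-diagonal blocks, both in the pencils and in the group, does not change equivariant cohomology. Each singular diagonal block ranges over one orbit. The regular block splits uniquely along its deflating subspaces for $0$ and for $\overline\CC\setminus\{0\}$, and these subspaces depend analytically on it. So its range is again a homogeneous bundle. The fiber is the product of one orbit with the set of all square pencils $A+\la B$ of a fixed size with $A$ invertible. This proves smoothness.

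Next contract $B$ to $0$ in the last factor. We are left with the orbit of $M$ under a group of block diagonal elements of $\cG$. The equivariant cohomology of that orbit is the cohomology of the classifying space of the stabilizer. It embeds in that of the maximal torus $T_M$, which proves the claim.

The normal space to $S$ at $M$ is a quotient of the normal space to $\orb(M)$. Its weights are nonzero by Lemma \ref{normal_lem}, so the Euler class of $S$ is not a zero divisor. By the hypothesis and the claim, $G$ vanishes on every piece in $\Omega$. Now apply (E4).
\end{proof}

{\em Proof of Theorem {\rm\ref{pencil_th}}.} By Lemma \ref{restr_lem} and (E1), the difference $F-[\overline\orb(L)]$ satisfies the hypotheses of Lemma \ref{unique_lem}. \hfill$\square$

\subsection{Orbit closures of matrix polynomials of any grade}\label{poly_sec}

The band of grade $d$ is itself the diagram of a string pencil, and this yields the general case.

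{\em Proof of Theorem {\rm\ref{main_th}}.} Let $L$ be the pencil obtained from $\cC_P$ by coalescing all its eigenvalues at $0$. Its partial multiplicities form the partition conjugate to $w(P)$. By \eqref{codim} and Lemma \ref{comp_lem}, $c=\codim\orb(L)$ equals $\codim\orb(P)$. By Corollary \ref{coal_cor} and Lemma \ref{comp_lem}, $\deg\overline\orb(P)$ is the value of $[\overline\orb(L)]$ at \eqref{spec} and $\hbar=0$.

Let $M$ be the companion pencil of the zero polynomial. Up to signs and permutations it is a string pencil, with $m$ left minimal indices equal to $0$ and $n$ right minimal indices equal to $d-1$. Scaling its first $m$ rows is a subgroup of $T_M$. By Theorem \ref{pencil_th} and Lemma \ref{restr_lem}, the degree is therefore $F_L(D_M)$, with label $1$ on the left strands and label $0$ on the right strands.

The caps of $D_M$ cross nothing, and strands of the same kind are disjoint. A left strand from $\sW_k$ crosses, descending, exactly the right strands that end in $\sN_k,\hdots,\sN_{k+d}$. So $D_M$ without its caps is the grid of the band of grade $d$, and every crossing has weight $1$.

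Under this identification, the group $\sS_l$ of the band lies in the group $\sS_{l-d+1}$ of the strip. A right pipe of span $\varepsilon$ becomes a right strand of span $\varepsilon+d-1$, and the other spans are unchanged. This is the relation between the eigenstructures of $P$ and $\cC_P$. Hence the tilings that represent $P$ are the resolutions of $D_M$ without closed curves that have the kinds and spans of $L$. By $(*)$, they have at least $c$ crosses, and those with exactly $c$ are the admissible ones. Their number is $F_L(D_M)=\deg\overline\orb(P)$. It is positive, so the minimum $c$ is attained. \hfill$\square$

\subsection{Matrix polynomials of bounded rank}\label{rank_sec}

Let $1\leq r<\min\{m,n\}$, and put $a=n-r$ and $b=m-r$. For $0\leq e\leq rd$, let ${\cal K}_e\subset\POL_d^{m\times n}$ be the orbit with no eigenvalues, with $a$ right minimal indices that sum to $e$, and with $b$ left minimal indices that sum to $rd-e$, where indices on the same side differ by at most one. These orbits are also bundles. Their closures are the irreducible components of the set of polynomials of rank at most $r$, and for $m=n$ they all have the same dimension \cite{DmDo17}.

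\begin{theorem}\label{det_th}
For $1\leq r<\min\{m,n\}$,
$$
\sum_{e=0}^{rd}(\deg\overline{\cal K}_e)\,q^e=\det\left[\ \sum_{k=0}^d(-1)^{(r-1)k}\binom{nk+m(d-k)+a+b}{nk+a+i-j}q^k\right]_{i,j=1}^r .
$$
\end{theorem}
\begin{proof}
Call {\em sources} the $r$ cells on the $r$th antidiagonal of $A_0$, counted from its upper left corner. Call {\em sinks} the $r$ cells on the $r$th antidiagonal of $A_d$, counted from its lower right corner. A {\em path} moves from cell to cell, to the right or down. We show that the tilings counted by Theorem \ref{main_th}, for all $e$ together, correspond to the families of $r$ disjoint paths on the cylinder from the sources to the sinks.

Take such a tiling. Color the right pipes red and the left pipes blue. Minimal indices on the same side differ by at most one, so pipes of the same color are not interleaved. By $(*)$, every cross carries a vertical red pipe and a horizontal blue pipe. The $r$ caps at each corner cross nothing. They fill the triangle before the sources and the triangle after the sinks, and they use one arc in each source and each sink.

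Mark each vertical side of a cell that carries a red pipe, and each horizontal side that carries a blue pipe. Crosses have no marked sides, and no side on the boundary of the band is marked. Each colored arc of an elbow has exactly one marked end. So an elbow with two colored arcs has one marked side among west and north, and one among east and south. Following the marked sides, we obtain disjoint paths from the sources to the sinks.

Conversely, take such a family. Put elbows on the paths and in the two triangles, and crosses elsewhere. Color the sides not used by caps by reversing the rule above. Each arc then has a single color, so the red pipes with ends are right pipes and the blue ones are left pipes. Pipes of one color do not cross. A closed pipe would go around the cylinder and cross a pipe of its own color, since $a,b\geq1$, so there are none. For the same reason, spans of one color differ by at most one. The red pipe is the vertical one at every cross, so two pipes in the band cross at most once. Hence the matching is standard and the number of crosses is minimal. The two constructions are inverse to each other.

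Number the sources and sinks from top to bottom. A path from source $i$ in block $(0,0)$ to sink $j$ in block $(k-d,k)$ makes $nk+a+i-j$ steps to the right and $m(d-k)+b+j-i$ steps down. This requires $0\leq k\leq d$. Every path with these steps stays in the band and avoids the triangles, so the binomial coefficient in the statement counts these paths.

Suppose that a family has the values $k_1,\hdots,k_r$. It makes $n\sum k_i+ar$ steps to the right. These steps are the horizontal moves of the red pipes, which start in the first $a$ columns of a block and end in the last $a$ columns of a block. So the red spans add up to $e=\sum k_i$. Counting the steps down shows in the same way that the blue spans add up to $rd-e$.

Finally, apply the Lindstr\"om--Gessel--Viennot lemma to the acyclic graph of cells on the cylinder, as in \cite{GK97}. Disjoint paths in the band preserve the order of their ends. A family with $\sum k_i=e$ therefore induces a cyclic shift by $e$ places, whose sign is $(-1)^{(r-1)e}$. The signs in the entries cancel it.
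\end{proof}

For $m=n$, consider the polynomials of rank at most $r$ and unit Frobenius norm, with their normalized surface measure. Since volume is proportional to degree, ${\cal K}_e$ has probability $\deg\overline{\cal K}_e/\sum_f\deg\overline{\cal K}_f$. For $r=n-1$ this law has a simple description. For other occurrences of the distribution of carries, see \cite{Hol97}.

\begin{theorem}\label{carry_th}
Let $n\geq2$. Draw $P$ from the normalized surface measure on the singular polynomials of unit Frobenius norm in $\POL_d^{n\times n}$. Almost surely, $P$ has exactly one right minimal index $\varepsilon$. It has the same distribution as
$$
\left\lfloor\frac{\xi_1+\cdots+\xi_{nd+1}}{n}\right\rfloor,
$$
where the $\xi_i$ are independent and uniform on $\{0,\hdots,n-1\}$. As $nd\to\infty$, the variable
$$
\frac{\varepsilon-d(n-1)/2}{\sqrt{d(n^2-1)/(12n)}}
$$
converges in distribution to a standard normal variable.
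\end{theorem}
\begin{proof}
Take $m=n$ and $r=n-1$ in the preceding proof. Each antidiagonal of the periodic grid closes up into a ring of $n$ cells, and every path makes $nd+2$ steps from ring to ring. Record the columns of the paths modulo $n$. At each time exactly one column is free. The paths stay disjoint if and only if those that step to the right occupy the $\xi$ columns immediately before the free one, for some $\xi\in\{0,\hdots,n-1\}$.

A family for ${\cal K}_e$ makes $ne+n-1$ steps to the right, and this total puts the free column in its required final position. Hence $\deg\overline{\cal K}_e$ is the number of sequences of digits with
$$
\xi_1+\cdots+\xi_{nd+2}=ne+n-1 .
$$
The last digit can be chosen, and in only one way, exactly when $ne\leq\xi_1+\cdots+\xi_{nd+1}<n(e+1)$. This gives the distribution of $\varepsilon$.

The sum $(\xi_1+\cdots+\xi_{nd+1})/n$ has independent terms bounded by $1$. Its mean is $d(n-1)/2+O(1)$ and its variance is $(nd+1)(n^2-1)/(12n^2)$, which tends to infinity. The central limit theorem gives the last claim.
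\end{proof}

We end the section with some small cases.

\begin{example}{\rm
Let $L$ be a $2\times2$ pencil with two simple eigenvalues, or with one Jordan block of size two. Then $w(L)=(1,1)$ and the codimension is $2$. The minimal tilings have one cross on the antidiagonal of $A_0$. The other cross is in the lower right cell of $A_0$ or in the upper left cell of $A_1$. So the degree is $4$, in agreement with Corollary \ref{regular_cor}.

For singular $3\times3$ pencils, Theorem \ref{det_th} gives
$$
\det\begin{bmatrix}5-5q&1-10q\\10-q&5-5q\end{bmatrix}=15+51q+15q^2 .
$$
The coefficients add up to $3^4$, the B\'ezout number of the four cubic equations $\det(A_0+\la A_1)\equiv0$. The three generic eigenstructures have the same dimension, but the one with $\varepsilon=\eta=1$ has probability $17/27$. For singular $2\times2$ quadratic polynomials, the three degrees are $6,20,6$.

For $3\times4$ pencils of rank two we obtain $105+216q+28q^2$. The first and last coefficients are the degrees of the varieties of $6\times4$ and $3\times8$ matrices of rank at most two, as they must be.
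}\end{example}

\section{Conclusions and open questions}\label{conclusions_sec}

We have determined the degree of every orbit closure and every bundle closure of unstructured complex matrix polynomials. Together with the known codimensions, this gives the leading term of \eqref{tube} for every nonzero eigenstructure. For orbits, both numbers are read from the same tilings. For square singular polynomials, the count shows that generic eigenstructures of equal dimension can have very different probabilities.

For bundles with eigenvalues we have only Proposition \ref{stair_prop}, and we do not know a rule without cancellation. Tilings with closed pipes, which Definition \ref{rep_def} excludes, are natural candidates for describing free eigenvalues. It would also be useful to know whether the minimal tilings are the components of a Gr\"obner degeneration, as they are in \cite{KM05}. Finally, we have not treated structured polynomials, or real ones, for which the degree no longer determines the volume.

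\begin{thebibliography}{99}

\bibitem{AF23} D. Anderson and W. Fulton, {\em Equivariant Cohomology in Algebraic Geometry}, Cambridge University Press, 2023.

\bibitem{AB83} M. F. Atiyah and R. Bott, {\em The Yang--Mills equations over Riemann surfaces}, Philos. Trans. Roy. Soc. London Ser. A, 308 (1983), pp.~523--615.

\bibitem{BT20} K. Baur and H. A. Torkildsen, {\em A geometric interpretation of categories of type $\tilde A$ and of morphisms in the infinite radical}, Algebr. Represent. Theory, 23 (2020).

\bibitem{Bil99} S. Billey, {\em Kostant polynomials and the cohomology ring for $G/B$}, Duke Math. J., 96 (1999), pp.~205--224.

\bibitem{CI15} M. Chan and N. Ilten, {\em Fano schemes of determinants and permanents}, Algebra Number Theory, 9 (2015), pp.~629--679.

\bibitem{Hoy90} I. de Hoyos, {\em Points of continuity of the Kronecker canonical form}, SIAM J. Matrix Anal. Appl., 11 (1990), pp.~278--300.

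\bibitem{Dem88} J. W. Demmel, {\em The probability that a numerical analysis problem is difficult}, Math. Comp., 50 (1988), pp.~449--480.

\bibitem{DE95} J. W. Demmel and A. Edelman, {\em The dimension of matrices (matrix pencils) with given Jordan (Kronecker) canonical forms}, Linear Algebra Appl., 230 (1995), pp.~61--87.

\bibitem{DD08} F. De Ter\'an and F. M. Dopico, {\em A note on generic Kronecker orbits of matrix pencils with fixed rank}, SIAM J. Matrix Anal. Appl., 30 (2008), pp.~491--496.

\bibitem{DD23} F. De Ter\'an and F. M. Dopico, {\em On bundles of matrix pencils under strict equivalence}, Linear Algebra Appl., 658 (2023), pp.~1--31.

\bibitem{DDKP} F. De Ter\'an, F. M. Dopico, V. Koval, and P. Pagacz, {\em On bundle closures of matrix pencils and matrix polynomials}, arXiv preprint, February 2024.

\bibitem{DDM14} F. De Ter\'an, F. M. Dopico, and D. S. Mackey, {\em Spectral equivalence of matrix polynomials and the index sum theorem}, Linear Algebra Appl., 459 (2014), pp.~264--333.

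\bibitem{DmDo17} A. Dmytryshyn and F. M. Dopico, {\em Generic complete eigenstructures for sets of matrix polynomials with bounded rank and degree}, Linear Algebra Appl., 535 (2017), pp.~213--230.

\bibitem{DJKV20} A. Dmytryshyn, S. Johansson, B. K{\aa}gstr\"om, and P. Van Dooren, {\em Geometry of matrix polynomial spaces}, Found. Comput. Math., 20 (2020), pp.~423--450.

\bibitem{EEK99} A. Edelman, E. Elmroth, and B. K{\aa}gstr\"om, {\em A geometric approach to perturbation theory of matrices and matrix pencils. Part II}, SIAM J. Matrix Anal. Appl., 20 (1999), pp.~667--699.

\bibitem{FR02} L. Feh\'er and R. Rim\'anyi, {\em Classes of degeneracy loci for quivers: the Thom polynomial point of view}, Duke Math. J., 114 (2002), pp.~193--213.

\bibitem{FK96} S. Fomin and A. N. Kirillov, {\em The Yang--Baxter equation, symmetric functions, and Schubert polynomials}, Discrete Math., 153 (1996), pp.~123--143.

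\bibitem{Ful98} W. Fulton, {\em Intersection Theory}, 2nd ed., Springer, 1998.

\bibitem{GK97} I. M. Gessel and C. Krattenthaler, {\em Cylindric partitions}, Trans. Amer. Math. Soc., 349 (1997), pp.~429--479.

\bibitem{HT92} J. Herzog and N. V. Trung, {\em Gr\"obner bases and multiplicity of determinantal and Pfaffian ideals}, Adv. Math., 96 (1992), pp.~1--37.

\bibitem{Hol97} J. M. Holte, {\em Carries, combinatorics, and an amazing matrix}, Amer. Math. Monthly, 104 (1997), pp.~138--149.

\bibitem{KKR19} R. Kinser, A. Knutson, and J. Rajchgot, {\em Three combinatorial formulas for type $A$ quiver polynomials and $K$-polynomials}, Duke Math. J., 168 (2019), pp.~505--551.

\bibitem{Kir84} F. C. Kirwan, {\em Cohomology of Quotients in Symplectic and Algebraic Geometry}, Princeton University Press, 1984.

\bibitem{KM05} A. Knutson and E. Miller, {\em Gr\"obner geometry of Schubert polynomials}, Ann. of Math., 161 (2005), pp.~1245--1318.

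\bibitem{Kri26} A. Krishna, {\em Chow classes of orbit closures of skew-symmetric matrix pencils}, arXiv:2607.11858, 2026.

\bibitem{Lar21} H. K. Larson, {\em Universal degeneracy classes for vector bundles on $\mathbb P^1$ bundles}, Adv. Math., 380 (2021), 107563.

\bibitem{Mum} D. Mumford, {\em Algebraic Geometry I: Complex Projective Varieties}, Springer, 1976.

\bibitem{Pok86} A. Pokrzywa, {\em On perturbations and the equivalence orbit of a matrix pencil}, Linear Algebra Appl., 82 (1986), pp.~99--121.

\bibitem{Rei03a} M. Reineke, {\em The Harder--Narasimhan system in quantum groups and cohomology of quiver moduli}, Invent. Math., 152 (2003), pp.~349--368.

\bibitem{Rei03b} M. Reineke, {\em Quivers, desingularizations and canonical bases}, in Studies in Memory of Issai Schur, Progr. Math. 210, Birkh\"auser, 2003, pp.~325--344.

\bibitem{Sni10} M. Snider, {\em Affine Patches on Positroid Varieties and Affine Pipe Dreams}, Ph.D. thesis, Cornell University.

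\bibitem{VD79} P. Van Dooren, {\em The computation of Kronecker's canonical form of a singular pencil}, Linear Algebra Appl., 27 (1979), pp.~103--140.

\bibitem{Wat84} W. C. Waterhouse, {\em The codimension of singular matrix pairs}, Linear Algebra Appl., 57 (1984), pp.~227--245.

\end{thebibliography}

\end{document}
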